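\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MWM}{\textsc{mwm}\xspace}
\newcommand{\MCM}{\textsc{mcm}\xspace}
\newcommand{\congest}{\textsf{CONGEST}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\pram}{\textsf{CREW PRAM}\xspace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\eps}{\epsilon}
\newcommand{\hc}{\hat c}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}:}

\title{$(1+\eps)$-Certified Maximum Weighted Matching\\
in Distributed and Parallel Settings}
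\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Su compute a $(1-\eps)$-approximate maximum weighted matching (\MWM) of a
general graph in $\poly(1/\eps,\log n)$ \congest rounds. Their algorithm modifies edge
weights, and only the \emph{sum} of the modifications is bounded. We ask whether the
error can be bounded on every edge separately. A matching is \emph{$(1+\eps)$-certified}
if it is an exact \MWM after each weight is multiplied by its own factor in
$[1,1+\eps]$. Such a matching is near-optimal in every part of the graph, and it is the
exact optimum on every $(1+\eps)$-perturbation-stable instance.

For general graphs with polynomially bounded positive integer weights, we give a
randomized algorithm that finds a $(1+\eps)$-certified matching with high probability in
$\poly(1/\eps,\log n)$ \congest rounds. It also runs on a \pram with
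$\poly(1/\eps,\log n)$ span and a linear number of processors. Its main subroutine finds
an inclusion-maximal set of disjoint augmenting paths of length at most $k$ in
$\poly(k,\log n)$ rounds. To our knowledge, only almost maximal sets were previously
obtained in this time outside bipartite graphs. In the \local model, with largest weight
$W\ge 32/\eps^2$, we show that the complexity of the problem is
$\min\{n,\eps^{-1}\log W\}$ up to $\polylog n$ factors.
\end{abstract}

\section{Introduction}

Let $G=(V,E,w)$ be a graph with $n$ vertices, $m$ edges and weights
$w:E\to\{1,\dots,W\}$. We write \MWM for maximum weighted matching and \MCM for maximum
cardinality matching. In the \local and \congest models the vertices communicate along the
edges in synchronous rounds. Messages are unbounded in \local and have $O(\log n)$ bits in
\congest.

Huang and Su~\cite{HS23} showed that a $(1-\eps)$-approximate \MWM can be found in
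$\poly(1/\eps,\log n)$ \congest rounds by parallelizing the algorithm of Duan and
Pettie~\cite{DP14}. Something is lost in this parallelization. The sequential algorithm
ends with duals that approximately satisfy complementary slackness at \emph{each} edge and
vanish at \emph{each} free vertex. The distributed algorithm has to avoid long paths and
large blossoms. It does so by adding modifiers $\Delta w(e)$ to the weights, as
in~\cite{CS22}, and by raising the duals of some free vertices. These changes sum to
$O(\eps)$ times the optimum, but the analysis allows them all to fall on one part of the
graph, where it then promises nothing. This leads to our question.

\begin{quote}
Can one find, in $\poly(1/\eps,\log n)$ \congest rounds, a matching that is exactly optimal
for weights $w+\Delta w$ with $0\le\Delta w(e)\le\eps w(e)$ on every edge?
\end{quote}

The modifiers most favorable to a matching $M$ are $\eps w(e)$ on $M$ and $0$ elsewhere.
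So the question asks for the following object, which we name after the certified
algorithms of Makarychev and Makarychev~\cite{MM20}.

\begin{definition}\label{def:cert}
A matching $M$ is \emph{$(1+\eps)$-certified} if
$w(N\setminus M)\le(1+\eps)\,w(M\setminus N)$ for every matching $N$.
\end{definition}

A certified matching has three properties that an approximate matching need not have.
\begin{itemize}[leftmargin=*]
\item Approximation everywhere. For every matching $N$, the edges of $M$ that touch $N$
weigh at least $w(N)/(1+\eps)$. To see this, add the other edges of $M$ to $N$ and apply
the definition. Thus $M$ competes with the optimum of every subgraph at once, including
$G$ itself.
\item Exactness on stable instances. An instance is \emph{$(1+\eps)$-stable}, in the sense
of Bilu and Linial~\cite{BL12}, if one matching is the unique \MWM for all $w+\Delta w$ as
above. On such an instance $M$ is that matching.
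\item No short augmenting paths. With unit weights, $M$ has no augmenting path with fewer
than $1/\eps$ matched edges.
\end{itemize}

\begin{table}[t]\centering\small
\caption{Guarantees for \MCM and \MWM. Graphs are general unless noted. Our \congest and
PRAM bounds assume $W\le n^{O(1)}$.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|l|l|l|}\hline
Citation & Problem & Guarantee & Time & Type & Model\\\hline
\cite{DP14} & \MWM & certified (implicit) & $O(m\eps^{-1}\log\eps^{-1})$ & Det. & sequential\\
\cite{LPP15} & bipartite \MCM & certified (implicit) & $O(\eps^{-3}\log n)$ & Rand. & \congest\\
\cite{FMU22} & \MCM & approximate & $\poly(1/\eps,\log n)$ & Det. & \congest\\
\cite{IKY25} & \MCM & approximate & $\eps^{-4}\polylog n$ & Det. & \congest\\
\cite{HS23} & \MWM & approximate & $\poly(1/\eps,\log n)$ & Det. & \congest, PRAM\\\hline
\textbf{here} & \MWM & certified & $\poly(1/\eps,\log n)$ & Rand. & \congest, PRAM\\
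\textbf{here} & \MWM & certified & $\eps^{-1}\log\frac{2W}{\eps}\polylog n$ & Det. & \local\\\hline
\end{tabular}
\end{table}

We answer the question positively; see Table~\ref{tab} for a comparison. Throughout,
$0<\eps\le1$.

\begin{theorem}\label{thm:main}
Let $W$ and $1/\eps$ be at most $n^{O(1)}$. There is a randomized \congest algorithm that,
on any graph, finds a $(1+\eps)$-certified matching with high probability in
$\poly(1/\eps,\log n)$ rounds.
\end{theorem}

The proof requires a \emph{maximal} set of short augmenting paths. This subproblem is
singled out in~\cite[Section 1.1]{HS23}. It was solved for bipartite graphs by Lotker,
Patt-Shamir and Pettie~\cite{LPP15}, while in general graphs the search of Fischer,
Mitrovi\'c and Uitto~\cite{FMU22} returns an almost maximal set.

\begin{theorem}\label{thm:paths}
There is a randomized \congest algorithm that, given any matching in any graph and
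$k\le n$, finds with high probability an inclusion-maximal set of vertex-disjoint
augmenting paths of length at most $k$ in $\poly(k,\log n)$ rounds.
\end{theorem}

\begin{corollary}\label{cor:pram}
Under the same assumptions, both randomized algorithms run on a \pram with $O(m+n)$
processors, with span $\poly(1/\eps,\log n)$ and $\poly(k,\log n)$ respectively.
\end{corollary}

For example, $(1+1/\polylog n)$-stable instances with polynomially bounded weights are
solved \emph{exactly} in polylogarithmic time and near-linear work. So is \MCM on
$G(n,c/n)$ for a large enough constant $c$, because with high probability every
non-maximum matching of that graph has an augmenting path of length
$O(\log n)$~\cite{BMST06}.

Ordinary approximation is possible in a number of rounds independent of
$W$~\cite{Harris19,HS23}. Certification is not, and we determine its locality up to
$\polylog n$ factors when $W\ge32/\eps^2$.

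\begin{theorem}\label{thm:local}
In \local, a $(1+\eps)$-certified matching can be found deterministically in
$\eps^{-1}\log(2W/\eps)\cdot\polylog n$ rounds. If $W\ge32/\eps$, then every algorithm
that succeeds with probability $2/3$ needs $\Omega(\min\{n,\eps^{-1}\log(\eps W)\})$
rounds.
\end{theorem}

Our improvement is in the guarantee. The polynomials in Theorems~\ref{thm:main}
and~\ref{thm:paths} have large degree, and we claim no speedup for ordinary
approximation. We leave open whether these two theorems can be made deterministic.

\subsection{Related Works and Other Approaches}

\paragraph{Later Approximation Algorithms}
Izumi, Kitamura and Yamaguchi~\cite{IKY25} approximate \MCM in $\eps^{-4}\polylog n$
\congest rounds. In the semi-streaming model, Terao~\cite{Terao26} and Chen~\cite{Chen26}
obtain $O(\eps^{-2})$ passes for \MCM, and Chen obtains $O(\eps^{-2}\log(1/\eps))$ passes
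for \MWM. These results bound the total loss. The primal-dual framework of Bernstein and
Chen~\cite{BC26} also allows small exceptional sets of edges and vertices.

\paragraph{Locally Optimal Solutions}
Balliu et al.~\cite{BBD25} find local optima of local potential functions in \local, in a
number of rounds polynomial in $\log n$ and the maximum degree. They prevent long cascades
of repairs by demanding a larger gain in each successive phase. Our growing modifiers
serve the same purpose, and the upper bound of Theorem~\ref{thm:local} is close in spirit
to their algorithm. Our bounds do not depend on the degree.

\paragraph{Shortest Augmenting Paths}
Several of our tools are known. The vertex duals of a factor-critical graph can be taken
to be costs of near-perfect matchings, and its blossoms to be components of threshold
graphs; see Gabow~\cite{Gabow12}, Cygan, Gabow and Sankowski~\cite{CGS15}, and the related
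potentials of Seb\H{o}~\cite{Sebo90}. The algorithm of~\cite{CGS15} reads these duals off
the Tutte matrix. Gabow~\cite{Gabow17} describes all optimal augmenting paths in terms of
duals. Tenacity and bridges come from Micali and Vazirani~\cite{MV80}, and the reduction
to \emph{double paths} in an acyclic graph appears in~\cite{IKY25} for unit lengths. Ahmadi
and Kuhn~\cite{AK20} compute unit-length alternating distances in \congest. We need
versions that allow negative costs, and we include proofs.

\subsection{Technique Overview}

Our scaling framework keeps neither duals nor blossoms between iterations. It charges a
price $\tau$ for every edge used and lowers $\tau$ in small steps. The current matching is
always exactly optimal once its own edges receive a small bonus. Each bonus has a fixed
part and a part that grows as $\tau$ falls. The growing part ensures that, after a step,
only \emph{short augmenting paths} can be profitable. The fixed part ensures that
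augmenting along \emph{any} maximal set of profitable paths restores optimality. This is a
weighted analogue of the Hopcroft--Karp lemma~\cite{HK73}. Its proof uses the triangle
inequality as in Ekeland's variational principle~\cite{Ekeland74}, and the fixed part plays
the role of the slack in~\cite{GT91,DP14}.

It remains to find a maximal set of short, cheap augmenting paths when costs may be
negative. We first compute alternating distances by summing over alternating \emph{walks}
in characteristic two. Cancellation leaves simple paths as the cheapest surviving terms.
The distances reveal the relevant blossoms. These may have many vertices, unlike the
blossoms in~\cite{HS23}, but they have small diameter. After contracting them, a cheapest
augmenting path is a bridge together with two disjoint paths in a shallow acyclic graph.

In bipartite graphs, \cite{LPP15} runs Luby's algorithm~\cite{Luby86} by counting paths.
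It is unclear how to count \emph{disjoint pairs} of paths with small messages. We replace
each pair by a \emph{bundle}: a short list of paths, each obeying its own constraint, such
that no vertex lies on all of them. Bundles are easy to count and sample, and by Menger's
theorem each contains a disjoint pair. The constraints resemble the subgraph families used
for replacement paths~\cite{WY13}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the guarantee of the path subroutine.
Section~\ref{sec:scaling} derives Theorem~\ref{thm:main} from it.
Sections~\ref{sec:search} and~\ref{sec:maximal} construct the subroutine.
Appendix~\ref{app:local} proves Theorem~\ref{thm:local}.

\section{Preliminaries and Assumptions}\label{sec:prelim}

The input graph is simple. Vertices have distinct $O(\log n)$-bit identifiers and know $n$,
$W$ and $\eps$. ``With high probability'' (w.h.p.) means with probability $1-n^{-C}$ for
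any desired constant $C$. For a function $f$ on edges, $f(S)=\sum_{e\in S}f(e)$. We make no
assumption on the diameter.

\paragraph{Paths}
Fix a matching $M$. A vertex is \emph{free} if $M$ does not cover it. All paths are simple.
An \emph{augmenting path} is an alternating path between two distinct free vertices. An
\emph{even path to $v$} is an alternating path of even length from a free vertex to $v$.
It is either trivial or ends with a matched edge. A vertex set is \emph{closed} if no
matched edge leaves it.

\paragraph{Blossoms}
A single vertex is a trivial blossom. An odd number, at least three, of disjoint blossoms
joined in a cycle by edges form a blossom $B$. Its edge set $E_B$ consists of the cycle
edges and the edge sets of its constituents. The blossom is \emph{full} if
$|M\cap E_B|=(|B|-1)/2$, and its \emph{base} is then the one vertex not matched inside
$B$. We consider only blossoms that are full together with all their sub-blossoms. We use
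the standard fact that $E_B$ contains an alternating path of even length from the base to
any $v\in B$, such that flipping it leaves $B$ and all its sub-blossoms full
(see~\cite{Edmonds65,DP14}).

\begin{definition}\label{def:tame}
Let $K\ge1$ be an integer. A cost function $c:E\to\mathbb Z$ is \emph{$K$-tame} for $M$ if
\begin{enumerate}[(1),itemsep=0pt]
\item $c(e)=0$ for $e\in M$, and $|c(e)|\le K$ for all $e$;
\item every alternating cycle has nonnegative cost;
\item every even path with $j$ unmatched edges has cost at least $j-K$.
\end{enumerate}
\end{definition}

Deleting a closed set creates no free vertex, so it preserves tameness. The following is
our main technical statement.

\begin{theorem}\label{thm:core}
Let $c$ be $K$-tame for $M$, where $K\le n^{O(1)}$, and let $T\le K$ be an integer. In
$\poly(K,\log n)$ \congest rounds one can find, w.h.p., a set $\Psi$ of vertex-disjoint
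augmenting paths of cost at most $T$ such that every augmenting path of cost at most $T$
shares a vertex with a path of $\Psi$.
\end{theorem}

Theorem~\ref{thm:paths} is the case in which every unmatched edge costs $1$ and
$K=T=\lfloor(k+1)/2\rfloor$.

\section{A Scaling Framework without Duals}\label{sec:scaling}

Let $q$ be the least power of two with $q\ge10/\eps$. A number is \emph{round} if it equals
$j2^i$ for integers $i$ and $q\le j<2q$. In this section $\hat w$ denotes the input
weights, and $w(e)$ is the largest round number not exceeding $\hat w(e)$. Thus
$1\le w(e)\le\hat w(e)\le(1+1/q)w(e)$.

For a price $\tau>0$ and an edge with $w(e)>\tau$, define the \emph{modifier}
\[
\Delta_\tau(e)=\frac{3w(e)-\tau}{q}+\max\Bigl\{0,\frac{w(e)}q-\tau\Bigr\}
\ \in\ \Bigl[\frac{2w(e)}q,\frac{4w(e)}q\Bigr].
\]
If all edges of $M$ are heavier than $\tau$, the \emph{gain} of moving from $M$ to a
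matching $N$ is
\[
g_\tau(M,N)=w(N)-w(M)-\tau\,(|N|-|M|)-\Delta_\tau(M\setminus N).
\]
The gain is additive over the components of $M\oplus N$.

\begin{definition}
A matching $M$ is \emph{$\tau$-optimal} if all its edges are heavier than $\tau$ and
$g_\tau(M,N)\le0$ for every matching $N$.
\end{definition}

\begin{algorithm}[h]
\caption{The scaling framework}\label{alg:scale}
\begin{algorithmic}[1]
\State $M\gets\emptyset$; \ $\tau\gets 2^{\lceil\log_2W\rceil}$.
\While{$\tau>1/q$}
\State Let $\tau'$ be the largest round number below $\tau$.
\State Call an augmenting path $P$ \emph{profitable} if $g_{\tau'}(M,M\oplus P)>0$.
\State Find a maximal set $\Psi$ of vertex-disjoint profitable paths.\label{ln:find}
\State $M\gets M\oplus\bigcup_{P\in\Psi}P$; \ $\tau\gets\tau'$.
\EndWhile
\State\Return $M$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness of an Iteration}

\begin{lemma}\label{lem:triangle}
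If all edges of $M$ and $M'$ are heavier than $\tau$, then for every matching $N$,
\[
g_\tau(M,M')+g_\tau(M',N)\le g_\tau(M,N)-\Delta_\tau\bigl(M'\setminus(M\cup N)\bigr).
\]
\end{lemma}
\begin{proof}
The weight and price terms telescope. The modifiers are nonnegative, so
\begin{align*}
\Delta_\tau(M\setminus N)&\le\Delta_\tau(M\setminus M')+\Delta_\tau((M\cap M')\setminus N)\\
&=\Delta_\tau(M\setminus M')+\Delta_\tau(M'\setminus N)-\Delta_\tau(M'\setminus(M\cup N)).
\qedhere
\end{align*}
\end{proof}

Fix an iteration that starts with a $\tau$-optimal matching $M$. Put $\delta=\tau-\tau'$
and $g=g_{\tau'}$. Then $q\delta\le\tau'<\tau\le2q\delta$, and every round number that is
at least $\tau'$ is a multiple of $\delta$. When the price drops to $\tau'$, the modifier
of each $e\in M$ grows by at least $\delta/q$. It grows by a further $\delta$ if $e$ lies
in $M_{\rm heavy}=\{e\in M:w(e)\ge q\tau\}$. Since $g_\tau(M,N)\le0$, every matching $N$
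satisfies
\begin{equation}\label{eq:drift}
g(M,N)\le\delta\,(|N|-|M|)-\frac\delta q\,|M\setminus N|-\delta\,|M_{\rm heavy}\setminus N|.
\end{equation}

\begin{lemma}\label{lem:light}
A profitable path contains no edge of $M_{\rm heavy}$ and no edge of weight at most
$\tau'$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:drift}. Suppose a profitable path $P$ has an edge
$e$ with $w(e)\le\tau'$. Then $e\notin M$. The matching $N=(M\oplus P)\setminus\{e\}$ has
$|N|=|M|$ and $g(M,N)\ge g(M,M\oplus P)>0$, contradicting~\eqref{eq:drift}.
\end{proof}

\begin{lemma}\label{lem:hk}
For any maximal set $\Psi$ of vertex-disjoint profitable paths, the matching
$M'=M\oplus\bigcup_{P\in\Psi}P$ is $\tau'$-optimal.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:light}, all edges of $M'$ are heavier than $\tau'$. By additivity, it
suffices to prove $g(M',N)\le0$ when $Q=M'\oplus N$ is a single path or cycle. Let
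$P_1,\dots,P_j$ be the paths of $\Psi$ that share a vertex with $Q$. Put
$M''=M\oplus P_1\oplus\dots\oplus P_j$ and $N''=M''\oplus Q$. The matchings $M'$ and $M''$
agree on all edges that touch $Q$. Hence $N''$ is a matching and $g(M',N)=g(M'',N'')$.

Suppose $j=0$, so $M''=M$. If $g(M,N'')>0$, then $|N''|>|M|$ by~\eqref{eq:drift}. So $Q$ is
a profitable path disjoint from $\Psi$, which contradicts maximality.

Suppose $j\ge1$. A vertex shared by $P_i$ and $Q$ is covered in $M'$ by an edge
$e_i\in P_i\setminus M$. The component $Q$ contains the $M'$-edge of each of its covered
vertices, so $e_i\in M''\setminus(M\cup N'')$. The edges $e_i$ are distinct, and
$\Delta_{\tau'}(e_i)\ge2\tau'/q\ge2\delta$. Also $g(M,M'')>0$ and $|N''|\le|M|+j+1$.
Lemma~\ref{lem:triangle} and~\eqref{eq:drift} give
\[
g(M'',N'')\le g(M,N'')-2\delta j\le\delta(j+1)-2\delta j\le0.\qedhere
\]
\end{proof}

\subsection{Implementing an Iteration}

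Obtain $G'$ from $G$ by deleting the endpoints of the edges of $M_{\rm heavy}$ and all
edges of weight at most $\tau'$. For a vertex $v$ of $G'$ covered by $e\in M$, put
$p(v)=(w(e)-\tau'+\Delta_{\tau'}(e))/2$. For a free vertex put $p(v)=0$. Matched edges get
cost $0$, and an unmatched edge $uv$ of $G'$ gets cost
\[
c(uv)=\frac{2q}\delta\bigl(p(u)+p(v)-w(uv)+\tau'\bigr).
\]

\begin{lemma}\label{lem:tame}
The costs $c$ are $9q^3$-tame on $G'$. The profitable paths are exactly the augmenting
paths of $G'$ of cost at most $-1$.
\end{lemma}
\begin{proof}
All weights in $G'$, and $\tau'$, are multiples of $\delta$. So each $p(v)$ is a multiple of
$\delta/(2q)$, and $c$ is integral. We have $0\le p(v)\le q\tau\le2q^2\delta$, which gives
$c(uv)\le8q^3$. Inserting $uv$ into $M$ and dropping the edges that touch it has gain
$w(uv)-\tau'-2p(u)-2p(v)$. By~\eqref{eq:drift} this is at most $\delta$, so
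$c(uv)\ge-8q^3-2q\ge-9q^3$.

If $Q$ is an alternating cycle or an augmenting path of $G'$, then
$c(Q)=-(2q/\delta)\,g(M,M\oplus Q)$. For cycles this is nonnegative by~\eqref{eq:drift}.
For augmenting paths it proves the second claim, in view of Lemma~\ref{lem:light}.
Finally, an even path $Q$ to $v$ with $j$ unmatched edges has $j$ matched edges.
By~\eqref{eq:drift},
\[
c(Q)=-\frac{2q}\delta\bigl(g(M,M\oplus Q)+p(v)\bigr)\ge2j-4q^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:scale} has $O(q\log(qW))$ iterations. By Lemma~\ref{lem:tame} and
Theorem~\ref{thm:core}, line~\ref{ln:find} takes $\poly(q,\log n)$ rounds and succeeds
w.h.p. The empty matching is $\tau$-optimal for the initial $\tau\ge W$. By
Lemma~\ref{lem:hk}, the output $M$ is $(1/q)$-optimal. Since $w\ge1$, every matching $N$
satisfies $(1-1/q)\,w(N\setminus M)\le(1+4/q)\,w(M\setminus N)$. Therefore
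\[
\hat w(N\setminus M)\le\frac{(1+1/q)(1+4/q)}{1-1/q}\,\hat w(M\setminus N)
\le(1+10/q)\,\hat w(M\setminus N)\le(1+\eps)\,\hat w(M\setminus N).\qedhere
\]
\end{proof}

\section{Alternating Distances and Blossoms}\label{sec:search}

From now on $c$ is $K$-tame for $M$. We break ties by length. Let $\theta=1/(n+8K+2)$, and
put $\hc(e)=c(e)+\theta$ on unmatched edges and $\hc(e)=0$ on matched edges. Every
alternating cycle has positive $\hc$-cost. The numbers we compare have the form
$a+\theta j$, with integers $a$ and $0\le j<1/\theta$. Such a number determines both $a$
and $j$, and we call $j$ its \emph{length part}.

Let $d(v)$ be the least $\hc$-cost of an even path to $v$, or $\infty$ if there is none.
If $d(v)$ is finite, let $\lambda(v)$ be its length part. This is the number of unmatched
edges on any optimal path. Free vertices have $d=\lambda=0$, and other vertices have
$\lambda\ge1$.

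\subsection{Computing the Distances}

\begin{lemma}\label{lem:dist}
In $O(K^3)$ rounds each vertex $v$ can compute a value $d'(v)\ge d(v)$ such that, w.h.p.,
$d'(v)=d(v)$ whenever $\lambda(v)\le4K$.
\end{lemma}
\begin{proof}
Let $\mathbb F$ be a field of characteristic two whose size is a large enough polynomial in
$n$. Take variables $s$, $\zeta$, and $x_e$ for $e\notin M$. We work with power series in
$\zeta$ whose coefficients are polynomials in $s$, $s^{-1}$ and the $x_e$. Put $a_e=1$ for
$e\in M$ and $a_e=\zeta s^{c(e)}x_e$ otherwise. The \emph{order} of a term that contains
$s^a\zeta^j$ is $a+\theta j$.

Let $G^\circ$ be the multigraph in which all free vertices are merged into one vertex $r$
and loops are dropped. (If no vertex is free, $r$ is isolated.) Let $Z_v$ be the sum of
$\prod_{e\in N}a_e$ over the perfect matchings $N$ of $G^\circ-v$. For each vertex $u$,
\begin{equation}\label{eq:cancel}
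\sum_{e=uv\in E(G^\circ)}a_eZ_v=0 .
\end{equation}
Indeed, each term comes from an edge set in which $u$ has degree two and every other
vertex has degree one. Each such set arises exactly twice, once for each of its edges at
$u$. (This is the usual kernel identity for Pfaffians.)

A perfect matching of $G^\circ-r$ differs from $M$ by disjoint alternating cycles. So $Z_r$
is $1$ plus terms that have positive order and are divisible by $\zeta$. Hence $Z_r$ is
invertible, and $1/Z_r$ has the same form. Put $\phi_v=Z_v/Z_r$ for matched $v$, and
$\phi_v=1$ for free $v$. If $v'$ is the mate of $v$, then~\eqref{eq:cancel} at $v'$ reads
\begin{equation}\label{eq:rec}
\phi_v=\zeta\sum_{u:\ uv'\in E\setminus M}s^{c(uv')}x_{uv'}\,\phi_u .
\end{equation}

For matched $v$, a perfect matching of $G^\circ-v$ differs from $M$ by an even path to $v$
and some disjoint alternating cycles. Hence all terms of $Z_v$, and of $\phi_v$, have order
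at least $d(v)$. If $d(v)=a+\theta\lambda(v)$ is finite, then the coefficient of
$s^a\zeta^{\lambda(v)}$ in $\phi_v$ is $\sum_P\prod_{e\in P\setminus M}x_e$, where $P$
ranges over the optimal even paths to $v$. These monomials are distinct, so the
coefficient is a nonzero polynomial of degree at most $n$.

The algorithm draws each $x_e$ uniformly from $\mathbb F$. For $j=1,\dots,4K$ it
uses~\eqref{eq:rec} to compute the coefficient of $\zeta^j$ in every $\phi_v$ from the
coefficients of $\zeta^{j-1}$. Such a coefficient is a Laurent polynomial in $s$ with
$O(K^2)$ terms, so each $j$ takes $O(K^2)$ rounds. Let $d'(v)$ be the least order of a
nonzero term found in $\phi_v$, or $\infty$ if there is none. Then $d'(v)\ge d(v)$. If
$\lambda(v)\le4K$, the Schwartz--Zippel lemma gives equality with probability at least
$1-n/|\mathbb F|$.
\end{proof}

\subsection{The Contracted Graph}

Fix $L=L_0+\theta k$ with integers $L_0\le K$ and $1\le k\le3K+1$. \emph{Assume that no
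augmenting path has $\hc$-cost below $L$.} An \emph{$L$-path} is an augmenting path of
$\hc$-cost exactly $L$.

\begin{definition}
The \emph{tenacity} of an edge is $t(uv)=d(u)+d(v)+\hc(uv)$. A \emph{cluster} is a
component of the graph $(V,\{e:t(e)<L\})$. The multigraph $H$ has the clusters as its
nodes. Its edges are the edges of tenacity exactly $L$ between different clusters. A
cluster is \emph{free} if it contains a free vertex of $G$. An \emph{augmenting path of
$H$} is an alternating path between two distinct free clusters.
\end{definition}

\begin{lemma}\label{lem:structure}\leavevmode
\begin{enumerate}[(1),itemsep=0pt]
\item Every cluster $B$ is a full blossom. If $|B|>1$, then for each $v\in B$ there is an
alternating path of even length from the base $b$ to $v$ that has $\hc$-cost $d(v)-d(b)$
and uses only edges of tenacity below $L$.
\item Every $L$-path contracts to an augmenting path of $H$, and it contains the base of
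each cluster that it meets.
\item The clusters of any augmenting path of $H$ together contain an $L$-path.
\end{enumerate}
\end{lemma}

We use the following known consequence of Edmonds' algorithm~\cite{Edmonds65}; see
also~\cite{Gabow12,CGS15}. It is needed only in the analysis. A graph is
\emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching.

\begin{lemma}\label{lem:duals}
Let $G^+=(V^+,E^+)$ be factor-critical with real costs $\hc$ and $|V^+|>1$. Let $M^+$ be the
unique cheapest perfect matching of $G^+-r$. Then $V^+$ is a full blossom for $M^+$.
Moreover, this blossom can be chosen so that, if $\Omega$ consists of $V^+$ and its
nontrivial sub-blossoms, there are $y:V^+\to\mathbb R$ and $z:\Omega\to\mathbb R$ with
$y(r)=0$, $z(B)\ge0$ for $B\ne V^+$, and
\begin{equation}\label{eq:dual}
\hc(uv)+y(u)+y(v)+\sum_{B\in\Omega:\ u,v\in B}z(B)\ge0
\end{equation}
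for all edges, with equality on $E_{V^+}$.
\end{lemma}
\begin{proof}
Edmonds' algorithm on $G^+-r$ returns $M^+$, full blossoms, and duals that
satisfy~\eqref{eq:dual}, with equality on matched edges and blossom edges. Add $r$ with a
large $y(r)$ and run one more search from $r$. The search cannot augment, so it stops only
when the dual adjustment is unbounded. At that point all inner blossoms are trivial, and
every edge that leaves an outer blossom ends at an inner vertex. If there are $i$ inner
vertices, then deleting them leaves at least $i+1$ odd components. In a factor-critical
graph this forces $i=0$. As $G^+$ is connected, the one outer blossom is $V^+$. Finally,
shift $y$ by a constant so that $y(r)=0$, and compensate in $z(V^+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Build $G^+$ by adding a root $r$ and, for every free vertex $f$, a vertex $f'$ with edges
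$rf'$ and $f'f$ of cost $0$. Also join $r$ to every vertex of $V$ by an edge of very large
cost $\Gamma$. Let $M^+$ consist of $M$ and the edges $f'f$. Since $r$ is adjacent to all
other vertices, $G^+$ is factor-critical. The $M^+$-alternating cycles are the alternating
cycles of $G$, and they have positive cost. So Lemma~\ref{lem:duals} applies.

\emph{The duals are distances.} Let $N$ be a perfect matching of $G^+-v$.
Summing~\eqref{eq:dual} over $N$ gives
\begin{equation}\label{eq:cs}
\hc(N)\ge y(v)-C,\qquad\text{where } C=\sum_uy(u)+\sum_{B\in\Omega}z(B)\frac{|B|-1}2 .
\end{equation}
Equality forces $N$ to have $(|B|-1)/2$ edges inside each $B$ with $z(B)>0$. Equality does
hold for the matching obtained by flipping the blossom path from $r$ to $v$. Taking $v=r$
shows that $C=0$. So $y(v)$ is the least cost of a perfect matching of $G^+-v$, which is
the least cost of an even path from $r$ to $v$. Consequently $y(v)=d(v)$ for $v\in V$ when
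$d(v)$ is finite, and otherwise $y(v)$ tends to infinity with $\Gamma$. An even path to
$f'$ uses either an augmenting path of $G$ or an edge of cost $\Gamma$, so $y(f')\ge L$.

\emph{Clusters are blossoms.} Put $t^+(uv)=y(u)+y(v)+\hc(uv)$. By the last paragraph,
$t^+\ge L$ on all added edges, and on edges of $G$ we have $t^+<L$ exactly when $t<L$. For
$B\in\Omega$ let $\eta(B)=-\sum_{A\in\Omega:A\supseteq B}z(A)$. This value does not
decrease from a blossom to its parent. Inequality~\eqref{eq:dual} says that
$t^+(uv)\ge\eta(B)$ for the smallest $B$ containing $u$ and $v$, with equality on blossom
edges. So every edge with $t^+<L$ lies inside a blossom with $\eta<L$, and every blossom
$B$ with $\eta(B)<L$ has $t^+<L$ on all of $E_B$. Hence the nontrivial clusters are exactly
the maximal blossoms with $\eta<L$. Such a blossom avoids $r$, so it has a parent. The
parent has $\eta\ge L$, and thus $z(B)>0$.

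For (1), flip the blossom path from $b$ to $v$ inside $B$. Sum the
equalities~\eqref{eq:dual} over the matched edges inside $B$, before and after the flip.
The $z$-terms agree, so the path costs $y(v)-y(b)=d(v)-d(b)$.

For (2), let $P$ be an $L$-path from $f$ to $g$. Extend it to the path
$Q=r,f',f,\dots,g,g'$. The matching $N=M^+\oplus Q$ misses only $g'$ and costs
$L\le y(g')$, so equality holds in~\eqref{eq:cs}. Therefore exactly one edge of $N$ leaves
any given cluster $B$. Exactly one edge of $M^+$ leaves $B$ as well, namely at the base.
Both ends of $Q$ lie outside $B$. So if $Q$ meets $B$, it crosses the boundary of $B$
exactly twice, once by the matched edge at the base and once by an unmatched edge. It
remains to check the tenacities. Let $uv$ be an edge of $P$ with $u$ closer to $f$. If $uv$
is unmatched, then $P[f,u]$ and $P[g,v]$ are even paths. If it is matched, then $P[f,v]$
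and $P[g,u]$ are even paths. In both cases $t(uv)\le L$. So the edges of $P$ between
clusters have tenacity exactly $L$.

For (3), take an augmenting path of $H$ with $j$ unmatched and $j-1$ matched edges. Each of
its clusters $B$ contains one endpoint $v_B$ of these unmatched edges. Join $v_B$ to the
base $b_B$ by the path from~(1), or by the trivial path if $|B|=1$. The result is an
augmenting path of $G$. Its cost is the cost of the $j$ unmatched edges, plus
$\sum_Bd(v_B)$, minus $\sum_Bd(b_B)$. The first two terms add up to $jL$. The last sum is
$(j-1)L$, because two bases are free and the others are paired by matched edges of
tenacity $L$. So the cost is $L$.
\end{proof}

\begin{lemma}\label{lem:computeH}
Every cluster has radius at most $8K$. W.h.p., in $\poly(K)$ rounds the vertices can
identify the clusters, their bases, the edges of $H$, and the value $\lambda(b)$ for the
base $b$ of each cluster that has an edge in $H$.
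\end{lemma}
\begin{proof}
Suppose $t(uv)\le L$. Then $\lfloor d(u)\rfloor+\lfloor d(v)\rfloor+c(uv)\le K$. Tameness
gives $\lfloor d(v)\rfloor\ge-K$ and $c(uv)\ge-K$. So $\lfloor d(u)\rfloor\le3K$, and
tameness again gives $\lambda(u)\le4K$. The same holds for $v$. Thus the values $d'$ of
Lemma~\ref{lem:dist} give the correct tenacity on edges with $t\le L$, and a value above
$L$ on all other edges. Comparing length parts shows that the path in
Lemma~\ref{lem:structure}(1) has $\lambda(v)-\lambda(b)\le4K$ unmatched edges, which bounds
the radius. A vertex is a base exactly when it has no matched edge of tenacity below $L$.
Each base builds a breadth-first tree of its cluster.
\end{proof}

\section{Finding a Maximal Set of Augmenting Paths}\label{sec:maximal}

This section proves Theorem~\ref{thm:core} using Algorithm~\ref{alg:paths}. The algorithm
does not change $M$; it only deletes the paths it finds. The lemmas below keep the
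assumption that no augmenting path has $\hc$-cost below $L$. We write $h=\lfloor k/2\rfloor$
and $\rho=2(h+1)^2$.

\begin{algorithm}[h]
\caption{\textsc{Maximal-Paths}$(G,M,c,K,T)$}\label{alg:paths}
\begin{algorithmic}[1]
\State $\Psi\gets\emptyset$.
\For{$L=L_0+\theta k$ with $-2K\le L_0\le T$ and $1\le k\le3K+1$, in increasing order}
\For{$\lceil\rho\ln n\rceil+1$ repetitions}
\State Compute $H$ and its acyclic form $\mathcal D$.
\Comment{Lemmas~\ref{lem:computeH} and~\ref{lem:dag}}
\State Find a maximal set of bundles with disjoint supports.
\Comment{Lemma~\ref{lem:pack}}
\State Find one $L$-path inside each of these supports.
\Comment{Lemma~\ref{lem:extract}}
\State Add these paths to $\Psi$ and delete their vertices from $G$.
\EndFor
\EndFor
\State\Return $\Psi$.
\end{algorithmic}
\end{algorithm}

\subsection{Double Paths}

For a cluster $B$ with base $b$ and $d(b)<\infty$, put $\lambda(B)=\lambda(b)$. By
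Lemma~\ref{lem:structure}(1), $\lambda(v)\ge\lambda(B)$ for all $v\in B$. Matched edges of
$H$ join bases. So for an edge of $H$ between $A$ and $B$, comparing length parts in $t=L$
gives
\begin{equation}\label{eq:levels}
\lambda(A)+\lambda(B)=k\ \text{ if the edge is matched},\qquad
\lambda(A)+\lambda(B)\le k-1\ \text{ otherwise}.
\end{equation}

A \emph{unit} is either a free cluster or a pair of clusters joined by a matched edge of
$H$. A free cluster is \emph{outer}. In a pair, the cluster with the smaller $\lambda$ is
\emph{outer} and the other is \emph{inner}, with ties broken by identifiers. The
\emph{level} of a unit is the value of $\lambda$ on its outer cluster. Levels lie in
$\{0,\dots,h\}$, and the units of level $0$ are exactly the free clusters. Clusters that
belong to no unit lie on no augmenting path of $H$, and we ignore them.

The graph $\mathcal D$ has the units as its nodes. An unmatched edge of $H$ from the inner
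cluster of $X$ to the outer cluster of $Y$ becomes an \emph{arc} $X\to Y$. An unmatched edge
of $H$ between two outer clusters becomes a \emph{bridge}. Parallel arcs and bridges are
kept distinct. A \emph{route} of a bridge is a directed path, possibly trivial, from either
end of the bridge to a unit of level $0$. A \emph{double path} is a bridge together with
two of its routes that share no unit.

\begin{lemma}\label{lem:dag}
Every arc strictly decreases the level. The augmenting paths of $H$ are exactly the double
paths of $\mathcal D$.
\end{lemma}
\begin{proof}
If $X$ has level $j$, its inner cluster has $\lambda=k-j$. By~\eqref{eq:levels}, an arc from
$X$ ends at level at most $j-1$. Inner clusters have $\lambda\ge k/2$, so no unmatched edge
of $H$ joins two of them.

Follow an augmenting path of $H$ from one end, which is outer. As long as its unmatched
edges enter inner clusters, it follows arcs backwards and leaves each unit from the outer
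cluster. The other end is outer, so at some point it takes a bridge. After that it leaves
each unit from the inner cluster, and so it must follow arcs forwards. Thus it is a double
path. Conversely, a double path alternates and visits each cluster at most once.
\end{proof}

\subsection{Packing Bundles}

Each unit takes as its identifier the identifier of the base of its outer cluster.

\begin{definition}
A route \emph{avoids $(j,i,\beta)$} if it has no unit of level $j$ whose identifier has
$i$-th bit equal to $\beta$. A \emph{bundle} consists of a bridge and, for each
$j\in\{0,\dots,h\}$, a bit position $i_j$ and two routes $R_{j,0},R_{j,1}$ of that bridge
such that $R_{j,\beta}$ avoids $(j,i_j,\beta)$. Its \emph{support} is the set of units on
these routes. A support has at most $\rho$ units.
\end{definition}

\begin{lemma}\label{lem:menger}
The support of a bundle contains a double path with the same bridge. The units of any
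double path contain the support of a bundle.
\end{lemma}
\begin{proof}
A unit of level $j$ whose $i_j$-th bit is $\beta$ does not lie on $R_{j,\beta}$. So no unit
lies on all routes of the bundle. By Menger's theorem, the union of the routes contains two
disjoint paths from the ends of the bridge to level $0$.

Conversely, take a double path and a level $j$. Each of its two routes has at most one unit
of level $j$. If one route has none, use it as both $R_{j,0}$ and $R_{j,1}$. Otherwise, let
$i_j$ be a position where the two identifiers differ, and assign the routes accordingly.
\end{proof}

\begin{lemma}\label{lem:pack}
W.h.p., in $\poly(K,\log n)$ rounds one can find bundles with pairwise disjoint supports
such that the support of every bundle meets one of them.
\end{lemma}
\begin{proof}
We repeatedly select bundles and delete their supports from $\mathcal D$. The \emph{degree}
of a unit is the number of remaining bundles whose support contains it. Initially there are
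$2^{O(\rho\log n)}$ bundles. We run one stage for each power of two $D$, from this bound
down to $1$. At the start of a stage all degrees are at most $D$. A stage consists of
$O(\rho\log n)$ trials.

\emph{A trial.} Let $N(e)$ be the number of remaining bundles with bridge $e$. Each of them
contains the ends of $e$ by Lemma~\ref{lem:menger}, so $N(e)\le D$. Put
$\pi=1/(2\rho D)$. Independently, each bridge $e$ becomes active with probability
$\pi N(e)$ and then draws one of its bundles uniformly. The trial selects some drawn
bundles with disjoint supports. These include every \emph{isolated} one, meaning every
drawn bundle whose support meets that of no other drawn bundle.

Each bundle is drawn with probability $\pi$. Given that it is drawn, the other bundles of
its bridge are not, and the choices of other bridges are unaffected. So it is isolated with
conditional probability at least $1-\rho D\pi=1/2$. At most one isolated bundle contains a
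given unit. Hence a unit of degree above $D/2$ is deleted with probability at least
$(D/2)(\pi/2)=1/(8\rho)$. W.h.p.\ all degrees are at most $D/2$ at the end of the stage.
After the stage $D=1$ no bundle remains.

\emph{Counting.} For every triple $(j,i,\beta)$, each unit counts the directed paths from
itself to level $0$ that avoid $(j,i,\beta)$. This is done in order of increasing level,
by summing over outgoing arcs. There are $O((h+1)\log n)$ triples, and each count has
$O((h+1)\log n)$ bits. A unit forms these sums on a spanning tree of depth $O(K)$. Let
$N_{j,i,\beta}(e)$ be the sum of the counts at the two ends of the bridge $e$. Then
\[
N(e)=\prod_{j=0}^h\ \sum_iN_{j,i,0}(e)\,N_{j,i,1}(e).
\]

\emph{Sampling.} An active bridge picks each $i_j$ with probability proportional to
$N_{j,i_j,0}(e)N_{j,i_j,1}(e)$. It then creates one token for each of its $2(h+1)$ routes. A
token picks its first unit, and then each next arc, with probability proportional to the
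relevant count. This draws a uniform bundle. A unit picks an arc by descending its spanning
tree according to subtree sums. Each random choice is made by rejection sampling, which
w.h.p.\ needs $O(\log n)$ attempts.

\emph{Conflicts.} Tokens move in order of decreasing level. When its level is processed, a
unit holds all tokens that will ever reach it. It tests whether they come from a single
bridge by computing the least and the greatest bridge identifier. If they do not, it
destroys them all. If they do, it forwards them, or at level $0$ it sends acknowledgements
back along their routes. So no unit forwards more than $2(h+1)$ tokens. A bundle is
selected if all its tokens are acknowledged. Selected bundles have disjoint supports. For
the analysis, regard all routes as drawn in full beforehand. Then no token of an isolated
bundle is destroyed, as required.

There are $O(\rho^2\log^2n)$ trials, and each takes $\poly(K,\log n)$ rounds.
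\end{proof}

\subsection{Recovering the Paths}

\begin{lemma}\label{lem:extract}
Given bundles with disjoint supports, one can find an $L$-path inside each support, w.h.p.,
in $\poly(K,\log n)$ rounds.
\end{lemma}
\begin{proof}
Let $X$ be the set of vertices in the units of one support. It is closed, and $G[X]$ is
connected with diameter $O(\rho K)$. By Lemmas~\ref{lem:menger}, \ref{lem:dag}
and~\ref{lem:structure}(3), $G[X]$ contains an $L$-path. All sets $X$ work in parallel, each
with a leader and a breadth-first tree. Distances below are taken inside $G[X]$. Deletions
are temporary, and deleted vertices still relay messages.

For each bit position $i$ in turn, start from $G[X]$ and delete the free vertices whose
$i$-th bit is $1$. Run Lemma~\ref{lem:dist}, and look for an edge $vg$ with $g$ deleted and
$d'(v)+\hc(vg)=L$. An even path to $v$ extends along $vg$ to an augmenting path, so
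$d(v)+\hc(vg)\ge L$ always holds. Hence any edge that passes the test has $d(v)=d'(v)$ and
$\lambda(v)=k-1$. If the ends of an $L$-path differ in bit $i$, then the edge of that path
at its deleted end passes the test, because $k-1\le4K$. The leader fixes a successful $i$
and an edge $vg$.

Now trace an optimal even path to $v$ backwards. While $v$ is not free, let $v'$ be its
mate and let $\ell=d(v)$. Delete $v$ and $v'$, and run Lemma~\ref{lem:dist} again. The
leader picks an edge $uv'$ with $d'(u)+\hc(uv')=\ell$ and continues from $u$. As before,
$d(u)+\hc(uv')\ge\ell$ holds for every remaining neighbor $u$ of $v'$, and the last
unmatched edge of an optimal path attains equality. So an edge passes the test, and any
such edge has $d(u)=d'(u)$ with the length part lowered by one. After $k-1$ steps we have
an $L$-path.
\end{proof}

\subsection{Correctness and Runtime}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
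Consider an augmenting path with $k$ unmatched edges and $c$-cost $L_0\le T$. Removing its
last edge leaves an even path, so $L_0\ge k-1-2K$. Hence $L_0\ge-2K$ and $k\le3K+1$, and its
$\hc$-cost is one of the values $L$ tried by Algorithm~\ref{alg:paths}. The vertex set of an
augmenting path is closed, so the costs stay tame throughout.

Suppose that no augmenting path of $\hc$-cost below $L$ remains when $L$ is reached. We show
that no $L$-path remains after its repetitions. Correctness then follows by induction. Let
$\nu$ be the largest number of disjoint $L$-paths at the start of a repetition, and let
$\mu$ be the number of bundles selected in it. By Lemmas~\ref{lem:structure}(2),
\ref{lem:dag}, \ref{lem:menger} and~\ref{lem:pack}, every $L$-path passes through a unit of
a selected support, and it contains the base of the outer cluster of that unit. Hence
$\nu\le\rho\mu$. The repetition deletes $\mu$ disjoint $L$-paths. So the largest number of
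disjoint $L$-paths that remain is at most $\nu-\mu\le(1-1/\rho)\nu$. After
$\lceil\rho\ln n\rceil+1$ repetitions this number is $0$.

There are $O(K^2)$ values of $L$, each with $O(K^2\log n)$ repetitions of
$\poly(K,\log n)$ rounds. Every randomized step uses fresh randomness. There are $n^{O(1)}$
such steps, so w.h.p.\ they all succeed.
\end{proof}

\subsection{The Algorithms in the CREW PRAM Model}

\begin{proof}[Proof of Corollary~\ref{cor:pram}]
Assign a processor to each vertex and to each end of each edge. Apart from forwarding and
broadcasting, a vertex in the algorithms above does two kinds of work. It does arithmetic
on numbers and polynomials of $\poly(K,\log n)$ bits, and it takes sums, prefix sums,
minima or maxima of such values over its incident edges. The second kind is done with a
balanced tree over the adjacency list. So each round has span $\poly(K,\log n)$ on $O(m+n)$
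processors.
\end{proof}

\appendix
\section{Certified Matching in the LOCAL Model}\label{app:local}

This appendix proves Theorem~\ref{thm:local}. Here $w$ denotes the input weights.

\subsection{The Upper Bound}

Rozho\v{n} and Ghaffari~\cite{RG20} deterministically partition any graph, in $\polylog n$
rounds, into parts of diameter $\polylog n$. They color the parts with $\chi=O(\log n)$
colors so that adjacent parts get different colors. Put $R=\lceil4\chi/\eps\rceil$ and apply
this to the power graph $G^{8R}$. Distinct parts of the same color are then more than $8R$
apart in $G$.

We maintain a matching $M$, vertex prices $\pi(v)$, and modifiers $\Delta(e)\ge0$. Put
\[
w_\pi(uv)=w(uv)-\pi(u)-\pi(v),\qquad g(M,N)=w_\pi(N)-w_\pi(M)-\Delta(M\setminus N).
\]
The invariant is that $w_\pi>0$ on $M$ and $g(M,N)\le0$ for all matchings $N$. It holds
initially with $M=\emptyset$, $\Delta=0$ and $\pi=W$. A scale lowers all prices from
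$2\sigma$ to $\sigma$ in $\chi$ steps. Step $i$ does the following.
\begin{enumerate}[itemsep=0pt]
\item Set $\pi(v)=\sigma$ for the vertices of color $i$, and add $\sigma/R$ to $\Delta(e)$
for every $e\in M$.
\item Replace $M$ by a matching $M'$ that maximizes $g(M,M')$ and, subject to this,
minimizes $|M\oplus M'|$.
\end{enumerate}

The proof of Lemma~\ref{lem:triangle} uses only that modifiers are nonnegative. It gives
$g(M',N)\le g(M,N)-g(M,M')\le0$ for all $N$. An edge of $M'\setminus M$ with $w_\pi\le0$ could
be dropped, contrary to the choice of $M'$. So the invariant is restored.

The second operation is local. Each component $Q$ of $M\oplus M'$ has positive gain, whereas
its gain before the step was at most $0$. The price change adds at most $\sigma$ for each
vertex of color $i$ that is free in $M$ and covered by $M\oplus Q$. Such a vertex is an end
of $Q$. The modifier change subtracts $|Q\cap M|\,\sigma/R$. So $Q$ is a path that has an end
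of color $i$ and fewer than $2R$ matched edges. It therefore lies within distance $4R$ of a
part of color $i$. The $4R$-neighborhoods of these parts are disjoint, and both objectives
are additive over components. So each part can gather its neighborhood and optimize there
on its own, in $R\cdot\polylog n$ rounds.

Stop after the first scale with $\sigma\le\eps/8$, which takes $O(\log(2W/\eps))$ scales.
The modifier of $e$ grows only in scales with $2\sigma<w(e)$, and by at most $\chi\sigma/R$
in each. Hence $\Delta(e)\le\chi w(e)/R\le\eps w(e)/4$. Also $w_\pi\ge(1-\eps/4)w$ at the
end. The invariant gives $(1-\eps/4)\,w(N\setminus M)\le(1+\eps/4)\,w(M\setminus N)$ for all
$N$, so $M$ is $(1+\eps)$-certified. \qed

\subsection{The Lower Bound}

Let $w_1=1$ and $w_{i+1}=\lfloor(1+\eps)(w_i+1)\rfloor+1$. Then
$(1+\eps)(w_i+1)<w_{i+1}\le(1+\eps)w_i+3$, and hence $w_i\le(4/\eps)(1+\eps)^{i-1}$. Assume
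$n\ge4$ and put
\[
\ell=\min\bigl\{n-1,\ 1+\lfloor\eps^{-1}\ln(\eps W/4)\rfloor\bigr\}.
\]
Then $\ell\ge3$ and $w_\ell\le W$. Take a path with edges $e_1,\dots,e_\ell$, and add
isolated vertices until there are $n$ vertices. In the first instance $e_i$ has weight
$w_i$. The second instance is the same, except that $e_\ell$ has weight $1$.

By Definition~\ref{def:cert}, an edge outside a certified matching weighs at most $1+\eps$
times the total weight of the matched edges that touch it. In the first instance this
forces $e_\ell$ into the matching, then $e_{\ell-2}$, and so on. In the second instance it
forces $e_{\ell-1}$, then $e_{\ell-3}$, and so on. So $e_1$ is matched in exactly one of the
two instances. For $\ell-2$ rounds the first vertex of the path has the same view in both,
so it cannot be correct with probability $2/3$ in both. \qed

\end{document}
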